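\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Well-posedness of dynamical dimension reduction\\ without a bound on the parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamical dimension reduction (DDR) moves data towards a subspace along a vector field built from a finite dictionary, and penalizes the kinetic energy of the motion. Yoon and Osting proved that its training problem has a minimizer for finite datasets when the coefficients are confined to a ball. We remove the ball. A minimizer exists for every locally Lipschitz dictionary, every regularization weight, and every distribution with finite second moment on which the dictionary is linearly independent, even though the flows may blow up. The independence condition cannot be dropped. For the linear dictionary we determine exactly which datasets have a minimizer, and for the cubic dictionary we show that a single vanishing feature can destroy existence at every regularization weight. Under the same condition we prove that training on a finite dataset is stable and that the model is consistent, which answers two questions of Yoon and Osting. Examples show that minimizers need not be unique and that consistency need not be uniform in the distribution.
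\end{abstract}

\maketitle

\section{Introduction}
Many methods for dimension reduction are defined by an optimization problem. For principal component analysis (PCA) this problem is well understood: a solution exists and, given a spectral gap, it depends continuously on the data and converges as the sample grows. For nonlinear methods each of these properties can fail.

The \emph{dynamical dimension reduction} (DDR) model of Yoon and Osting \cite{YO} is a nonlinear extension of PCA. The data is transported by an ODE $\dot h=\beta\Xi(h)$, where $\Xi$ is a fixed dictionary of functions, and is then projected onto a $k$-dimensional subspace. The matrix $\beta$ and the subspace are trained to minimize the projection residual plus a multiple of the kinetic energy. The well-posedness theorem for this model \cite[Theorem 3.8]{YO} gives a minimizer for a finite dataset under the additional constraint $\|\beta\|\le b$. This constraint is introduced for compactness and is absent from the training algorithm. The stability of training with respect to the data and the consistency of the model are posed as open problems in \cite[Section 6]{YO}.

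Our \emph{goal} is to find out when the problem is well-posed without the constraint. A small example shows that there is an obstruction.

\subsubsection*{Motivating example}
Take the points $x_1=2e_1$ and $x_2=e_2$ in $\R^3$, the target dimension $k=1$, and linear fields $\dot h=Ah$. With $P$ the orthogonal projection onto a line, the objective is
\[
J=\frac12\sum_{i=1}^2\Big(\|h_i(1)-Ph_i(1)\|^2+\int_0^1\|\dot h_i\|^2\,dt\Big).
\]
Completing the square (Lemma~\ref{lem:square}) gives $J\ge 1/4$, and equality requires $h_2(t)=(1-t/2)e_2$. No linear field has this trajectory, since it would satisfy both $Ae_2=-e_2/2$ and $Ae_2=-e_2$. On the other hand, for $P=e_1e_1^\ast$ and
\[
A_\varepsilon=\begin{pmatrix}0&0&0\\0&-1/2&-1/(4\varepsilon)\\0&\varepsilon&1/2\end{pmatrix},
\]
we have $h_1(t)=x_1$, $h_2(t)=(0,1-t/2,\varepsilon t)$, and $J=1/4+\varepsilon^2$. So the infimum is not attained. The unused third coordinate serves as a memory, whose cost tends to zero as the coefficients diverge.

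\subsubsection*{Our framework}
We replace the dataset by a probability measure $\rho$ with finite second moment, let $\beta$ range over all matrices, and give infinite cost to a trajectory that blows up. We call $\rho$ \emph{nondegenerate} if no nontrivial linear combination of the $d_n$ dictionary functions vanishes $\rho$-almost everywhere. For a dataset $x_1,\dots,x_N$, this says that $[\Xi(x_1)\mid\cdots\mid\Xi(x_N)]$ has rank $d_n$, which can be checked before training.

\subsubsection*{Overview of results}
In Section~\ref{sec:main} we prove that a minimizer exists for every nondegenerate $\rho$, with an explicit bound on its coefficients (Theorem~\ref{thm:exist}). For linearly independent analytic dictionaries, this covers almost every dataset with $N\ge d_n$. We then show that the obstruction above is a general one. For the usual polynomial dictionaries and data in a coordinate hyperplane, a minimizer can only move the points along straight lines at constant speed (Theorem~\ref{thm:rigid}), and for sufficiently rich data there is no minimizer (Theorem~\ref{thm:nonexist}). For the linear dictionary, a minimizer exists if and only if the data matrix has rank at most $k$ or full row rank. In particular, the threshold $N\ge d_n$ cannot be lowered in general. Some degenerate datasets do have minimizers when the regularization is strong (Theorem~\ref{thm:degenerate}).

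In Section~\ref{sec:properties} we prove stability of training (Theorem~\ref{thm:stable}), consistency (Theorem~\ref{thm:consistent}), and uniqueness for strong regularization (Theorem~\ref{thm:unique}). Section~\ref{sec:examples} gives two examples that mark the limits of these results, and Section~\ref{sec:discussion} lists what remains open.

\section{Background and related work}
We recall three lines of work that bear on our results.

\subsection{Existence of optimal neural ODEs}
The DDR model combines neural ODEs \cite{Chen} with the dictionaries used in equation discovery \cite{Brunton}. Its penalty is the Benamou--Brenier action \cite{BB}, which was used to regularize neural ODEs in \cite{Finlay}. Apart from \cite{YO}, the closest existence theorem that we know is due to Isobe and Okumura \cite[Theorem 1.5]{IO}. It treats fields $\beta(t)\Xi(x)$ with a kinetic penalty, a globally Lipschitz $\Xi$, and compactly supported data, and it requires an additional penalty on $\int\|\beta(t)\|^2dt$. They also prove existence with the kinetic penalty alone when \emph{all} time-dependent fields are allowed \cite[Theorem 1.7]{IO}. Bonnet et al.\ \cite{Bonnet} obtain existence and uniqueness under a large penalty on the parameters. In our setting the field is autonomous and parametrized, and its parameters are neither bounded nor penalized. Nondegeneracy is the familiar full-rank condition of linear regression.

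\subsection{Nonattainment and augmented states}
Unattained infima with diverging parameters are known for low-rank tensors \cite{dSL}, for neural networks of fixed size \cite{PRV}, and for neural PDE solvers \cite{Zuazua}. The idea that extra coordinates, initialized at zero, enlarge the class of motions of a neural ODE is from \cite{Dupont}. We show that DDR can use such coordinates at arbitrarily small cost, and we derive from this a necessary condition on minimizers.

\subsection{Statistical theory}
Marzouk et al.\ \cite{Marzouk} prove convergence rates for density estimation by ODEs, over uniformly bounded classes of fields whose flows preserve a cube. Polynomial dictionaries have neither property. Once coercivity and continuity through blow-up are available, our consistency proof follows the classical scheme of Wald; see \cite[Section 5.2]{vdV}.

\section{Dynamical dimension reduction without a parameter bound}\label{sec:main}
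In this section we set up the model (Section~\ref{sec:model}), prove existence (Section~\ref{sec:exist}), and study degenerate data (Sections~\ref{sec:nonexist} and~\ref{sec:degenerate}).

\subsection{The model}\label{sec:model}
We write $\|\cdot\|$ for the Euclidean and operator norms and $x^{(j)}$ for the coordinates of $x$. The following is in force throughout.

\begin{assum}
We have $1\le k<d$ and $T,\mu>0$. The dictionary $\Xi\colon\R^d\to\R^{d_n}$ is locally Lipschitz. Data distributions are probability measures on $\R^d$ with finite second moment.
\end{assum}

In \cite{YO} the Lipschitz condition is stated on a compact set containing the data. We impose it on every compact set because the trajectories move. Let $\F$ be the span of the components of $\Xi$, so that the available vector fields form the space $\F^d$. Two dictionaries from \cite{YO} will recur: the \emph{linear dictionary} $\Xi(x)=x$, and the \emph{cubic dictionary}, consisting of $1$ and $x^{(j)},(x^{(j)})^2,(x^{(j)})^3$ for $1\le j\le d$.

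The parameter is $\theta=(\beta,Q)\in\Theta:=\R^{d\times d_n}\times\mathcal O_k$, where $\mathcal O_k=\{Q\in\R^{k\times d}:QQ^\ast=I_k\}$. We put $P=Q^\ast Q$ and $P^\perp=I-P$. Let $h$ be the maximal solution of
\[
\dot h=\beta\Xi(h),\qquad h(0)=x,
\]
and let $\tau(x,\beta)\in(0,\infty]$ be its lifetime. If $\tau(x,\beta)>T$, the embedding of $x$ is $\mathcal E_\theta(x)=Qh(T)$ and its cost is
\[
\ell(x,\theta)=\|P^\perp h(T)\|^2+\mu\int_0^T\|\dot h\|^2\,dt .
\]
Otherwise $\ell(x,\theta)=\infty$. The objective, the optimal value, and the set of minimizers are
\[
J_\rho(\theta)=\int\ell(x,\theta)\,d\rho(x),\qquad V(\rho)=\inf_\Theta J_\rho,\qquad S(\rho)=\{\theta\in\Theta:J_\rho(\theta)=V(\rho)\}.
\]
We identify a dataset $X=[x_1\mid\cdots\mid x_N]$ with $\frac1N\sum_i\delta_{x_i}$. The problem of \cite{YO} is to minimize $J_\rho$ for such a measure subject to $\|\beta\|\le b$.

Let $E(P)=\int\|P^\perp x\|^2d\rho$ be the PCA objective and $E_0$ its minimum. Taking $\beta=0$ gives $V(\rho)\le E_0<\infty$. We say that $\rho$ has a \emph{spectral gap} if the eigenvalues $s_1\ge\dots\ge s_d$ of $\int xx^\ast d\rho$ satisfy $s_k>s_{k+1}$. In that case $E$ has a unique minimizer $P_0$.

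\begin{lem}\label{lem:square}
Let $c=1/(T+\mu)$, suppose $\tau(x,\beta)>T$, and put $\eta(t)=h(t)-x+ctP^\perp x$. Then
\[
\ell(x,\theta)=\mu c\|P^\perp x\|^2+\|P^\perp\eta(T)\|^2+\mu\int_0^T\|\dot\eta\|^2\,dt .
\]
\end{lem}
\begin{proof}
Insert $P^\perp h(T)=\mu cP^\perp x+P^\perp\eta(T)$ and $\dot h=-cP^\perp x+\dot\eta$ into $\ell$. The cross terms are $\pm2\mu c\,P^\perp x\cdot\eta(T)$ and cancel, and $\mu^2c^2+\mu Tc^2=\mu c$.
\end{proof}

\subsection{Existence of a minimizer}\label{sec:exist}
The first lemma shows that blow-up causes no discontinuity in the cost.

\begin{lem}\label{lem:cont}
The map $\ell\colon\R^d\times\Theta\to[0,\infty]$ is continuous. On the open set where it is finite, it is locally Lipschitz, and it is real analytic if $\Xi$ is. If $\rho_n\to\rho$ weakly and $\theta_n\to\theta$, then
\begin{equation}\label{eq:lsc}
J_\rho(\theta)\le\liminf_{n}J_{\rho_n}(\theta_n).
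\end{equation}
\end{lem}
\begin{proof}
On $\{\tau>T\}$, the first two claims are the standard dependence of solutions of ODEs on initial values and parameters. Suppose $\tau(x,\beta)\le T$ and let $M>0$. The solution is unbounded, so $\|h(t)-x\|>M$ for some $t<\tau(x,\beta)$. For $(\tilde x,\tilde\beta)$ near $(x,\beta)$, the solution $\tilde h$ exists up to time $t$ and $\|\tilde h(t)-\tilde x\|>M$. Its cost is either infinite or, by the Cauchy--Schwarz inequality, at least $\mu M^2/T$. This proves continuity.

The function $\min(\ell,M)$ is therefore bounded and continuous. Since $\rho_n\otimes\delta_{\theta_n}\to\rho\otimes\delta_\theta$ weakly, we get $\int\min(\ell(x,\theta),M)\,d\rho\le\liminf J_{\rho_n}(\theta_n)$. Let $M\to\infty$.
\end{proof}

The kinetic energy only measures the field along the trajectories, and a large field can quickly carry a point to a place where the field is small. The next lemma bounds the cost of doing so from below.

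\begin{lem}\label{lem:coercive}
Let $K\subset\R^d$ be compact. Choose $L$ so that $\|\Xi\|\le L$ on $K$ and $\Xi$ is $L$-Lipschitz on $\{x:\dist(x,K)\le1\}$. If $x\in K$ and $\tau(x,\beta)>T$, then
\[
\int_0^T\|\dot h\|^2\,dt\ge\frac{T\,\|\beta\Xi(x)\|^2}{1+2LT\|\beta\|}.
\]
\end{lem}
\begin{proof}
Put $a=\|\beta\Xi(x)\|$ and $\Lambda=L\|\beta\|$. We may assume $a>0$, so that $0<a\le\Lambda$. The arc length $s(t)=\int_0^t\|\dot h\|$ satisfies $\dot s\ge a-\Lambda s$. Indeed, for $s\le1$ this follows from the Lipschitz bound, and for $s>1$ the right side is negative. Hence $s(T)\ge s_0:=a(1-e^{-\Lambda T})/\Lambda$, and
\[
\int_0^T\dot s^2\,dt\ge\int_0^T(a-\Lambda s)_+\,\dot s\,dt\ge\int_0^{s_0}(a-\Lambda s)\,ds=a^2\,\frac{1-e^{-2\Lambda T}}{2\Lambda}.
\]
Finally, $1-e^{-y}\ge y/(1+y)$ for $y\ge0$.
\end{proof}

Let $G_K=\int_K\Xi\Xi^\ast d\rho$. As $K$ runs through increasing closed balls that exhaust $\R^d$, the kernels of $G_K$ decrease, and so they stabilize. Thus $\rho$ is nondegenerate exactly when $G_K$ is positive definite for some compact $K$.

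\begin{thm}\label{thm:exist}
Let $\rho$ be a data distribution.
\begin{enumerate}
\item[(a)] For every $b>0$, $J_\rho$ attains its infimum over $\{\theta:\|\beta\|\le b\}$.
\item[(b)] The sets $\{J_\rho\le M\}$, $M<\infty$, are all compact if and only if $\rho$ is nondegenerate.
\item[(c)] If $\rho$ is nondegenerate, then $S(\rho)$ is nonempty and compact. If $G_K\succeq\sigma I$ with $\sigma>0$, and $L$ is as in Lemma~\ref{lem:coercive}, then every minimizer satisfies
\begin{equation}\label{eq:bound}
\|\beta\|\le b_0:=\frac{2L\,V(\rho)}{\mu\sigma}+\sqrt{\frac{V(\rho)}{\mu T\sigma}} .
\end{equation}
In particular, for all $b\ge b_0$ the set of minimizers in {\rm(a)} is $S(\rho)$.
\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{eq:lsc}, $J_\rho$ is lower semicontinuous, which gives (a). If $G_K\succeq\sigma I$, then $\int_K\|\beta\Xi\|^2d\rho\ge\sigma\|\beta\|^2$. So Lemma~\ref{lem:coercive} gives, whenever $J_\rho(\theta)<\infty$,
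\begin{equation}\label{eq:coercive}
\frac{J_\rho(\theta)}{\mu}\ge\int\!\!\int_0^T\|\dot h\|^2\,dt\,d\rho\ge\frac{T\sigma\|\beta\|^2}{1+2LT\|\beta\|}.
\end{equation}
For nonnegative numbers, $y^2\le Ay+B$ implies $y\le A+\sqrt B$. Therefore $J_\rho(\theta)\le M$ implies
\[
\|\beta\|\le \frac{2LM}{\mu\sigma}+\sqrt{\frac{M}{\mu T\sigma}}.
\]
The sublevel sets are thus closed and bounded, and (c) follows. Conversely, if $w\ne0$ and $w\cdot\Xi=0$ almost everywhere, then for every $u\in\R^d$ the matrix $\beta=uw^\ast$ leaves almost every point at rest. So $\{J_\rho\le E_0\}$ is unbounded.
\end{proof}

\begin{rem}\label{rem:generic}
Replacing $V(\rho)$ by $E_0$ in \eqref{eq:bound} gives a bound that is computable from the data. If the dictionary functions are real analytic and linearly independent, then $\det[\Xi(x_1)\mid\cdots\mid\Xi(x_{d_n})]$ is a nonzero analytic function. Hence almost every dataset with $N\ge d_n$ is nondegenerate.
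\end{rem}

\subsection{Nonexistence for data in a subspace}\label{sec:nonexist}
A lack of compactness does not by itself rule out a minimizer. We now give conditions under which there is none.

\begin{assum}\label{as:sub}
The dataset $X$ lies in a proper linear subspace $W\subset\R^d$, with orthogonal projection $\Pi$, and $e$ is a unit vector orthogonal to $W$. The space $\F$ consists of polynomials and is invariant under composition with $D_s=\Pi+s(I-\Pi)$ for all $s>0$. Moreover, either
\begin{enumerate}
\item[(L)] $\F$ is the space of linear functions, or
\item[(C)] $\F$ contains all affine functions and the function $(e\cdot x)^3$.
\end{enumerate}
\end{assum}

This covers the linear dictionary, and the polynomials of degree at most $m$ for $m\ge3$, with any $W$. It also covers the cubic dictionary when $W$ is a coordinate subspace. In case (C), the unused coordinate can act as a switch that turns on at a prescribed time and remembers where the trajectory began.

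\begin{lem}\label{lem:switch}
Let $0<t_0<T$, and let $\alpha\in C([0,T])$ with $\alpha(0)\ne0$. For large $\lambda$, the solution of
\[
\dot z=\lambda\big(z-z^3+e^{-\lambda t_0}\alpha(t)\big),\qquad z(0)=0,
\]
satisfies $|z|\le2$ on $[0,T]$. As $\lambda\to\infty$, $z(t)\to0$ for $t<t_0$ and $z(t)\to\sign\alpha(0)$ for $t>t_0$.
\end{lem}
\begin{proof}
By symmetry we may assume $\alpha(0)>0$. Let $A=\max|\alpha|$. The interval $[-2,2]$ is invariant once $Ae^{-\lambda t_0}<6$. From $\frac{d}{dt}|z|\le\lambda(|z|+Ae^{-\lambda t_0})$ we get $|z(t)|\le Ae^{\lambda(t-t_0)}$, which proves the first limit.

Fix $R>0$ with $A^3e^{-2R}\le\alpha(0)$ and put $t_1=t_0-R/\lambda$. Variation of constants gives
\[
e^{R}z(t_1)=\int_0^{t_1}\lambda e^{-\lambda t}\alpha(t)\,dt-\int_0^{t_1}\lambda e^{\lambda(t_0-t)}z(t)^3\,dt .
\]
The first integral tends to $\alpha(0)$, and the second is at most $A^3e^{-2R}/2$ in absolute value. So $z(t_1)\ge m:=e^{-R}\alpha(0)/4$ for large $\lambda$. Let $0<\delta<\min(m,1/2)$. There is $\kappa>0$ such that, for large $\lambda$, we have $\dot z\ge\kappa\lambda$ when $z\in[\delta,1-\delta]$ and $\dot z\le-\kappa\lambda$ when $z\in[1+\delta,2]$. Hence $z$ enters $[1-\delta,1+\delta]$ by time $t_1+O(1/\lambda)$ and stays there.
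\end{proof}

\begin{thm}\label{thm:rigid}
Under Assumption~\ref{as:sub}, the trajectories of any minimizer $\theta=(\beta,Q)$ are
\begin{equation}\label{eq:straight}
h_i(t)=x_i-\frac{t}{T+\mu}P^\perp x_i .
\end{equation}
In particular, the embedding of the training data is linear: $\mathcal E_\theta(x_i)=Qx_i$.
\end{thm}
\begin{proof}
Write $v=\beta\Xi$. If $w\in\F^d$ has trajectories $g_i$ starting at $x_i$, then $D_sw\circ D_{1/s}$ belongs to $\F^d$ and has trajectories $D_sg_i$, which also start at $x_i$. We use this twice.

\emph{Step 1: the motion stays in $W$.} Let $Y$ be the range of $P$ and let $0<s<1$. The subspace $D_sY$ has dimension $k$, and $\dist(D_sh_i(T),D_sY)\le\dist(h_i(T),Y)$. The paths $D_sh_i$ have strictly less total kinetic energy than the paths $h_i$, unless $(I-\Pi)\dot h_i\equiv0$ for all $i$. By optimality, $h_i(t)\in W$.

Since $\F$ is finite dimensional, letting $s\to0$ shows that it is invariant under composition with $\Pi$. We may therefore replace $v$ by $\Pi v\circ\Pi$, which has the same trajectories. Also, $P$ solves the PCA problem for the points $h_i(T)$, so it commutes with $\sum_ih_i(T)h_i(T)^\ast$ and preserves the span of these points. Hence $P^\perp h_i(T)\in W$.

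\emph{Step 2: a hidden coordinate is free.} For paths $y=(y_i)$ put
\[
C(y)=\frac1N\sum_i\Big(\|P^\perp y_i(T)\|^2+\mu\int_0^T\|\dot y_i\|^2\,dt\Big).
\]
If $g=(g_i)$ are the trajectories on $[0,T]$ of any field in $\F^d$, then $C(D_sg)\ge C(h)$ for all $s>0$, and so $C(\Pi g)\ge C(h)$.

Choose $u\in W$, functions $f_1,f_2\in\F$, and a polynomial $q$ with $q(e\cdot x)\in\F$. Suppose that the solutions of
\[
\dot z_i=q(z_i)+f_2(h_i(t)),\qquad z_i(0)=0,
\]
exist on $[0,T]$, and put $\phi_i=z_i+f_1(h_i)$. The field
\[
v_\delta(x)=v(x)+\delta\big(e\cdot x+f_1(\Pi x)\big)u+\big(q(e\cdot x)+f_2(\Pi x)\big)e
\]
belongs to $\F^d$. For $\delta=0$ its trajectories are $h_i+z_ie$, so they exist on $[0,T]$ for all small $|\delta|$. Let $y_i^\delta$ be their projections onto $W$. Then $y_i^0=h_i$, and $C(y^\delta)$ is minimal at $\delta=0$. The derivatives $\zeta_i=\partial_\delta y_i^\delta|_{\delta=0}$ solve
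\[
\dot\zeta_i=Dv(h_i)\zeta_i+\phi_iu,\qquad\zeta_i(0)=0 .
\]
Define adjoint variables, which do not depend on $u,f_1,f_2,q$, by
\begin{equation}\label{eq:adjoint}
\dot p_i=-Dv(h_i)^\ast r_i,\qquad r_i=p_i+\mu\dot h_i,\qquad p_i(T)=P^\perp h_i(T).
\end{equation}
By Step 1, $p_i$ and $r_i$ take values in $W$. We have
\[
\frac{d}{dt}(p_i\cdot\zeta_i)+\mu\dot h_i\cdot\dot\zeta_i=r_i\cdot\big(\dot\zeta_i-Dv(h_i)\zeta_i\big)=\phi_i\,r_i\cdot u .
\]
Integrated over $[0,T]$ and summed over $i$, the left side equals $\frac N2\partial_\delta C(y^\delta)|_{\delta=0}=0$. Since $u\in W$ is arbitrary,
\begin{equation}\label{eq:orth}
\sum_i\int_0^T\phi_i(t)\,r_i(t)\,dt=0 .
\end{equation}

\emph{Step 3: all $r_i$ vanish.} In case (L), let $a\in\R^d$ and $\lambda\in\R$. Take $q(z)=\lambda z$, $f_1(x)=a\cdot x$, and $f_2(x)=a\cdot(\lambda x-v(x))$. Then $z_i=a\cdot(e^{\lambda t}x_i-h_i)$ and $\phi_i=e^{\lambda t}a\cdot x_i$. The exponentials span a dense subspace of $C([0,T])$, so \eqref{eq:orth} gives $\sum_ir_i(t)x_i^\ast=0$ for all $t$. Because $v$ is linear, \eqref{eq:adjoint} shows that $r_i(t)=B(t)x_i$ for a matrix $B(t)$ independent of $i$. Thus $B(t)XX^\ast=0$, which implies $B(t)X=0$.

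In case (C), let $0<t_0<T$ and let $a$ be an affine function that vanishes at no data point. Take $q(z)=\lambda(z-z^3)$, $f_1=0$, and $f_2=\lambda e^{-\lambda t_0}a$. Letting $\lambda\to\infty$ in \eqref{eq:orth}, Lemma~\ref{lem:switch} and dominated convergence give $\sum_i\sign(a(x_i))\int_{t_0}^Tr_i\,dt=0$. Differentiating in $t_0$, we obtain
\[
\sum_i\sign(a(x_i))\,r_i(t)=0,\qquad 0\le t\le T .
\]
Choose $\nu\in\R^d$ so that $x\mapsto\nu\cdot x$ separates the distinct data points. Apply the last identity with $a(x)=\nu\cdot(x-x_j)\pm\varepsilon$ for small $\varepsilon>0$, and subtract. This gives $\sum_{i:\,x_i=x_j}r_i=0$. The terms of this sum are equal, so $r_j=0$.

\emph{Step 4: conclusion.} By \eqref{eq:adjoint}, $p_i$ is constant and
\begin{equation}\label{eq:velocity}
\mu\dot h_i(t)=-P^\perp h_i(T),\qquad 0\le t\le T .
\end{equation}
Integrating and applying $P^\perp$ gives $P^\perp h_i(T)=\frac{\mu}{T+\mu}P^\perp x_i$, and \eqref{eq:straight} follows.
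\end{proof}

\begin{thm}\label{thm:nonexist}
Under Assumption~\ref{as:sub}, suppose that $\dim W>k$ and that every $f\in\F$ vanishing on the data vanishes on $W$. Then there is no minimizer, whatever the values of $\mu$ and $T$. If $(\beta_b,Q_b)$ is a minimizer under the constraint $\|\beta\|\le b$, then $\|\beta_b\|\to\infty$ as $b\to\infty$.
\end{thm}
\begin{proof}
Suppose that a minimizer exists, with field $v$. By \eqref{eq:straight} at $t=0$, the field $v(x)+P^\perp x/(T+\mu)$ vanishes on the data. It belongs to $\F^d$, so it vanishes on $W$. As $h_i(T)\in W$, we get $(T+\mu)\dot h_i(T)=-P^\perp h_i(T)$. Comparison with \eqref{eq:velocity} gives $P^\perp h_i(T)=0$, and hence $P^\perp x_i=0$ for all $i$. But the hypothesis, applied to linear functions, says that the data spans $W$. This contradicts $\dim W>k$.

The constrained minima tend to $V(\rho)$ as $b\to\infty$. If $\beta_b$ stayed bounded along a sequence $b\to\infty$, then \eqref{eq:lsc} would produce a minimizer.
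\end{proof}

\begin{cor}\label{cor:sharp}
Let $\mu,T>0$ be arbitrary.
\begin{enumerate}
\item[(a)] For the linear dictionary, a minimizer exists if and only if $\rank X\le k$ or $\rank X=d$.
\item[(b)] For the cubic dictionary with $k\le d-2$ and $N\ge3d-2$, almost every dataset in the hyperplane $\{x^{(d)}=0\}$ has no minimizer.
\end{enumerate}
\end{cor}
\begin{proof}
(a) If $\rank X\le k$, then $\beta=0$ achieves zero cost. If $\rank X=d$, use Theorem~\ref{thm:exist}. Otherwise use Theorem~\ref{thm:nonexist} with $W$ the span of the data. (b) The restriction of $\F$ to the hyperplane has dimension $3d-2$. By Remark~\ref{rem:generic}, applied within the hyperplane, the hypothesis of Theorem~\ref{thm:nonexist} holds almost everywhere.
\end{proof}

For the linear dictionary with $k\le d-2$, part (a) shows that almost every dataset with $N=d_n$ has a minimizer, while almost no dataset with $N=d_n-1$ has one.

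\subsection{Existence for some degenerate data}\label{sec:degenerate}
In Theorem~\ref{thm:nonexist}, the function $e\cdot x$ vanishes on the data and continues to vanish as the points move towards the PCA subspace. If no dictionary function does this to first order, strong regularization restores existence.

\begin{thm}\label{thm:degenerate}
Suppose that $\Xi$ is $C^1$, that $\F$ contains the linear functions, and that the dataset $X$ has a spectral gap. If the $2N$ vectors $\Xi(x_i)$ and $D\Xi(x_i)P_0^\perp x_i$ span $\R^{d_n}$, then a minimizer exists for all sufficiently large $\mu$.
\end{thm}
\begin{proof}
We use Lemma~\ref{lem:square} with $c=1/(T+\mu)\to0$ and $\mu c\to1$. For the field $-cP_0^\perp x$ and the projection $P_0$, we have $\dot\eta_i=c(1-e^{-ct})P_0^\perp x_i=O(c^2)$. Hence $V(\rho)\le\mu cE_0+O(c^3)$. Uniformly on the nonempty closed set $Z=\{J_\rho\le V(\rho)+c^3\}$, the same lemma gives $E(P)-E_0=O(c^3)$ and $\int_0^T\|\dot\eta_i\|^2dt=O(c^4)$. So $P\to P_0$ and $h_i(t)=x_i-ctP_0^\perp x_i+o(c)$, uniformly on $Z\times[0,T]$.

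For a unit vector $w\in\R^{d_n}$ it follows, uniformly in $w$, that
\[
w\cdot\Xi(h_i(t))=a_i-ct\,a_i'+o(c),\qquad a_i=w\cdot\Xi(x_i),\quad a_i'=w\cdot D\Xi(x_i)P_0^\perp x_i .
\]
By hypothesis, $\sum_i(a_i^2+(a_i')^2)$ is bounded below by a positive constant. Since $1$ and $t$ are linearly independent in $L^2(0,T)$, there is $m>0$ such that $\sum_i\int_0^T(w\cdot\Xi(h_i))^2dt\ge mc^2$ for all large $\mu$. Applying this to the rows of $\beta$ gives $J_\rho\ge\mu mc^2\|\beta\|^2/N$ on $Z$. Thus $Z$ is compact, and $J_\rho$ attains its infimum there.
\end{proof}

For example, data normalized to the unit sphere is degenerate for the cubic dictionary, because $\|x\|^2-1\in\F$. The derivative of this function at $x_i$ in the direction $P_0^\perp x_i$ is $2\|P_0^\perp x_i\|^2$. So the theorem applies if there is a spectral gap, $\rank X>k$, and the only elements of $\F$ vanishing on the data are the multiples of $\|x\|^2-1$.

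\section{Properties of the trained model}\label{sec:properties}
Here we study how the minimizers depend on the data. Since they need not be unique (Section~\ref{sec:nonunique}), we measure changes by
\[
\Delta(\rho',\rho)=\sup_{\theta\in S(\rho')}\dist(\theta,S(\rho)).
\]

\begin{lem}\label{lem:limit}
Suppose that $\rho$ is nondegenerate, $\rho_n\to\rho$ weakly, and $\limsup V(\rho_n)\le V(\rho)$. Then $\rho_n$ is nondegenerate for large $n$, $V(\rho_n)\to V(\rho)$, and $\Delta(\rho_n,\rho)\to0$.
\end{lem}
\begin{proof}
Choose a continuous $\chi\colon\R^d\to[0,1]$ with compact support $K$ such that $\int\chi\,\Xi\Xi^\ast d\rho\succeq2\sigma I$ for some $\sigma>0$. For large $n$, weak convergence gives $\int_K\Xi\Xi^\ast d\rho_n\succeq\sigma I$. By Theorem~\ref{thm:exist}, the sets $S(\rho_n)$ are then nonempty and uniformly bounded. If $\theta_n\in S(\rho_n)$ converges to $\theta$ along a subsequence, then along it \eqref{eq:lsc} gives
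\[
V(\rho)\le J_\rho(\theta)\le\liminf V(\rho_n)\le\limsup V(\rho_n)\le V(\rho).
\]
Every subsequence has such a further subsequence, which proves both limits.
\end{proof}

\subsection{Stability of training}
Let $W_p$ denote the $p$-Wasserstein distance. For a compact set $K$ containing the support of $\rho$, consider the condition
\begin{equation}\label{eq:noblow}
\tau(x,\beta)>T\qquad\text{for all }x\in K\text{ and }(\beta,Q)\in S(\rho).
\end{equation}
It holds automatically when $\rho$ is a finite dataset and $K$ is its support. It also holds for every $K$ when $\Xi$ is globally Lipschitz.

\begin{thm}\label{thm:stable}
Let $\rho$ be nondegenerate and satisfy \eqref{eq:noblow}. There are a compact neighborhood $K'$ of $K$ and constants $C,\delta>0$ such that every $\rho'$ supported in $K'$ with $W_1(\rho',\rho)\le\delta$ has a minimizer, and
\[
|V(\rho')-V(\rho)|\le C\,W_1(\rho',\rho).
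\]
For such measures, $\Delta(\rho',\rho)\to0$ as $W_1(\rho',\rho)\to0$. If $\Xi$ is real analytic, then $\Delta(\rho',\rho)\le C\,W_1(\rho',\rho)^\gamma$ for some $\gamma>0$.
\end{thm}
\begin{proof}
The set $K\times S(\rho)$ is compact and lies in the open set $\{\ell<\infty\}$. By Lemma~\ref{lem:cont}, there are compact neighborhoods $K'$ of $K$ and $U$ of $S(\rho)$ such that $\ell$ is finite and Lipschitz on $K'\times U$, say with constant $C_1$. Then
\[
\omega:=\sup_U|J_{\rho'}-J_\rho|\le C_1W_1(\rho',\rho),
\]
and $V(\rho')\le V(\rho)+\omega$. Lemma~\ref{lem:limit} shows that $\Delta(\rho',\rho)\to0$, and that $\emptyset\ne S(\rho')\subset U$ when $W_1(\rho',\rho)$ is small. Both objectives are then minimized in $U$, so
\begin{equation}\label{eq:omega}
|V(\rho')-V(\rho)|\le\omega,\qquad J_\rho(\theta)-V(\rho)\le2\omega\quad\text{for }\theta\in S(\rho').
\end{equation}

If $\Xi$ is analytic, then $\ell$ is analytic near the compact set $K\times U$, and so $J_\rho$ is analytic near $U$. The \L{}ojasiewicz inequality \cite{Loj} states that a real analytic function $g$ with nonempty zero set $Z$ satisfies $\dist(\cdot,Z)\le C|g|^\gamma$ on each compact subset of its domain, for some $C,\gamma>0$. Applied to $J_\rho-V(\rho)$ in finitely many analytic charts of $\Theta$, it gives
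\begin{equation}\label{eq:loj}
\dist(\theta,S(\rho))\le C_2\big(J_\rho(\theta)-V(\rho)\big)^\gamma,\qquad\theta\in U .
\end{equation}
Together with \eqref{eq:omega}, this proves the last claim.
\end{proof}

In particular, take a polynomial dictionary and any nondegenerate dataset. Moving each point by at most $\varepsilon$ changes the optimal value by $O(\varepsilon)$, and every new minimizer is within $O(\varepsilon^\gamma)$ of an old one. This differs from \cite[Theorem 4.1]{YO}, which perturbs the input of a model that has already been trained.

\subsection{Consistency}
Consistency requires neither compact support nor \eqref{eq:noblow}.

\begin{thm}\label{thm:consistent}
Let $\rho$ be nondegenerate, let $x_1,x_2,\dots$ be independent samples from $\rho$, and put $\rho_N=\frac1N\sum_{i\le N}\delta_{x_i}$. Almost surely, $S(\rho_N)\ne\emptyset$ for all large $N$, and
\[
V(\rho_N)\to V(\rho),\qquad\Delta(\rho_N,\rho)\to0 .
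\]
If $\rho$ also has compact support and satisfies \eqref{eq:noblow}, then $|V(\rho_N)-V(\rho)|=O_{\mathbb P}(N^{-1/2})$. If in addition $\Xi$ is analytic, then $\Delta(\rho_N,\rho)=O_{\mathbb P}(N^{-\gamma/2})$, with $\gamma$ as in \eqref{eq:loj}.
\end{thm}
\begin{proof}
Fix $\theta_\star\in S(\rho)$. The function $\ell(\cdot,\theta_\star)$ is integrable, so the strong law of large numbers gives $V(\rho_N)\le J_{\rho_N}(\theta_\star)\to V(\rho)$ almost surely. Empirical measures converge weakly almost surely, and Lemma~\ref{lem:limit} gives the first assertion.

Under \eqref{eq:noblow}, take $U$ as in the previous proof. The functions $\ell(\cdot,\theta)$, $\theta\in U$, are bounded on $K$ and uniformly Lipschitz in a parameter that ranges over a bounded subset of a Euclidean space. Such a class is Donsker \cite[Example 19.7]{vdV}, so $\sup_U|J_{\rho_N}-J_\rho|=O_{\mathbb P}(N^{-1/2})$. Almost surely $S(\rho_N)\subset U$ for large $N$, and then \eqref{eq:omega} and \eqref{eq:loj} apply.
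\end{proof}

The embeddings converge as well. On the event of the theorem, every subsequence of minimizers $\theta_N\in S(\rho_N)$ has a further subsequence converging to some $\theta\in S(\rho)$. Since $\{\tau>T\}$ is open, for $\rho$-almost every $x$ the embedding $\mathcal E_{\theta_N}(x)$ is eventually defined along this subsequence and tends to $\mathcal E_\theta(x)$.

\subsection{Uniqueness and connections with principal component analysis}
The objective depends on $Q$ only through $P$, so uniqueness refers to the pair $(\beta,P)$.

\begin{thm}\label{thm:unique}
Let $\Xi$ be smooth, and let $\rho$ be nondegenerate, with compact support and a spectral gap. For all large $\mu$, the minimizing pair $(\beta_\mu,P_\mu)$ is unique. As $\mu\to\infty$,
\[
P_\mu\to P_0,\qquad\mu\beta_\mu\to\Gamma_0:=-P_0^\perp\Big(\int x\,\Xi^\ast d\rho\Big)G^{-1},\qquad\text{where }G=\int\Xi\Xi^\ast d\rho .
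\]
\end{thm}
\begin{proof}
Any minimizer satisfies $J_\rho\le E_0\le E(P)$. Lemma~\ref{lem:square} therefore gives $\mu cE(P)\le E_0$ and $\mu\int\!\int_0^T\|\dot\eta\|^2dt\,d\rho\le TcE_0$. The first inequality implies $P\to P_0$. The second shows that the mean kinetic energy is $O(\mu^{-2})$, so $\|\beta\|=O(1/\mu)$ by \eqref{eq:coercive}.

Write $\varepsilon=1/\mu$ and $\beta=\varepsilon\Gamma$. Then $h(T)=x+\varepsilon y$ with $y=\int_0^T\Gamma\Xi(h)\,dt$, and $J_\rho=E(P)+\varepsilon F(\varepsilon,\Gamma,P)$, where
\[
F=\int\Big(2P^\perp x\cdot y+\varepsilon\|P^\perp y\|^2+\int_0^T\|\Gamma\Xi(h)\|^2dt\Big)d\rho .
\]
This function is smooth for $\Gamma$ in a bounded set and $|\varepsilon|$ small, and
\[
F(0,\Gamma,P)=T\int\big(2P^\perp x\cdot\Gamma\Xi(x)+\|\Gamma\Xi(x)\|^2\big)d\rho .
\]
Minimizers solve $\nabla_\Gamma F=0$ and $\nabla_P(E+\varepsilon F)=0$, where $P$ ranges over the Grassmannian. Passing to the limit in the first equation gives $\Gamma\to\Gamma_0$. At $(0,\Gamma_0,P_0)$, the Jacobian of this system in $(\Gamma,P)$ is block triangular. Its diagonal blocks are $\Gamma\mapsto2T\Gamma G$ and the Hessian of $E$ at $P_0$, whose eigenvalues are positive multiples of $s_i-s_j$, $i\le k<j$. Both are invertible, so the implicit function theorem gives uniqueness.
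\end{proof}

\section{Examples}\label{sec:examples}
We show that Theorem~\ref{thm:unique} needs its restriction on $\mu$, and that Theorem~\ref{thm:stable} needs a condition such as \eqref{eq:noblow}.

\subsection{Nonuniqueness for the linear dictionary}\label{sec:nonunique}
For the linear dictionary, \cite[Lemma 4.4]{YO} describes a stationary point that reproduces PCA and is diagonal in the principal basis. It need not be a minimizer.

\begin{thm}
Take the linear dictionary, $k\le d-2$, $N\ge d$, and any $\mu,T>0$. There is a nonempty open set of datasets, with distinct positive singular values, for which no minimizing pair $(\beta,P)$ is diagonal in the principal basis, and there are at least two minimizing pairs.
\end{thm}
\begin{proof}
The objective depends on the data only through $XX^\ast/N$, and does so linearly. By rotation we may assume that this matrix is $\diag(s_1,\dots,s_d)$, with $s_1>\dots>s_d\ge0$. For diagonal $\beta$ and $P$ the coordinates decouple. The minimum over such pairs is attained and equals
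\[
\kappa\sum_{j>k}s_j,\qquad\kappa=\min_{a\in\R}\Big(e^{2aT}+\frac{\mu a}{2}\big(e^{2aT}-1\big)\Big).
\]
When $s_d=0$ there is no minimizer, by Corollary~\ref{cor:sharp}, so some $\theta$ has a strictly smaller value. This strict inequality persists for all nearby eigenvalues. Those with $s_d>0$ correspond to an open set of datasets, for which minimizers exist and none is diagonal. Conjugation by a diagonal matrix with entries $\pm1$ preserves the objective, and some such conjugation changes any pair that is not diagonal.
\end{proof}

\subsection{Instability under rare outliers}
We take the dictionary of pure cubes, which is used in the S-shaped and handwritten digit experiments of \cite{YO}. Let $d=2$, $k=1$, and $\Xi(x)=((x^{(1)})^3,(x^{(2)})^3)$. Let $\rho$ be the dataset consisting of $(2,1)$, $(3,2)$, and $800$ copies of $(0.1,-0.1)$.

\begin{thm}\label{thm:unstable}
This dataset is nondegenerate. For each sufficiently large $\mu$, there are $x^\circ\in\R^2$ and $\kappa>0$ such that $\rho^\varepsilon=(1-\varepsilon)\rho+\varepsilon\delta_{x^\circ}$ satisfies
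\[
V(\rho^\varepsilon)\ge V(\rho)+\kappa,\qquad\dist\big(S(\rho^\varepsilon),S(\rho)\big)\ge\kappa
\]
for all small $\varepsilon>0$. If $\hat\rho_N$ is the empirical measure of $N$ independent samples from $\rho^{1/N^2}$, then $|V(\hat\rho_N)-V(\rho^{1/N^2})|\ge\kappa/2$ with probability tending to one.
\end{thm}
\begin{proof}
We compute $\sum_ix_ix_i^\ast=\diag(21,13)$, so that $P_0=e_1e_1^\ast$, and
\[
\sum_i\Xi(x_i)\Xi(x_i)^\ast=\begin{pmatrix}793.0008&223.9992\\223.9992&65.0008\end{pmatrix},\qquad
\sum_ix_i^{(2)}\Xi(x_i)^\ast=(61.92,\ 17.08).
\]
These values are exact, and the determinant is $1370.0448>0$. The matrix $\Gamma_0$ of Theorem~\ref{thm:unique} has first row zero, $-0.146<(\Gamma_0)_{21}<-0.145$, and $0.237<(\Gamma_0)_{22}<0.238$. It lies in the open set
\[
\mathcal U=\{\Gamma:\ \Gamma_{22}>|\Gamma_{21}|+|\Gamma_{11}|+|\Gamma_{12}|+1/20\}.
\]
Fix $\mu$ so large that $\mu\beta_\mu\in\mathcal U$, and let $x^\circ=(0,M)$ with $M>\sqrt{10\mu/T}$. Suppose $\mu\beta\in\mathcal U$. While the trajectory from $x^\circ$ lies in the cone $|h^{(1)}|<h^{(2)}$, it satisfies
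\[
\dot h^{(2)}\ge|\dot h^{(1)}|+\frac{(h^{(2)})^3}{20\mu}.
\]
So it never leaves the cone, and it blows up no later than $10\mu/M^2<T$. Thus $J_{\rho^\varepsilon}=\infty$ outside the closed set $Z=\{\theta:\mu\beta\notin\mathcal U\}$. This set is disjoint from the compact set $S(\rho)$, so they are a positive distance apart. By Theorem~\ref{thm:exist}(b) we also have $\inf_ZJ_\rho>V(\rho)$. Since $J_{\rho^\varepsilon}\ge(1-\varepsilon)J_\rho$, the first two claims follow.

With probability at least $1-1/N$, a sample of size $N$ from $\rho^{1/N^2}$ can be coupled to equal a sample from $\rho$. By Theorem~\ref{thm:consistent}, $V(\hat\rho_N)\to V(\rho)$ in probability, which gives the last claim.
\end{proof}

Here $W_p(\rho^\varepsilon,\rho)\to0$ for every $p<\infty$. Moreover, for $\varepsilon\le1/2$ these measures are supported on the same four points and their Gram matrices are uniformly positive definite. So no rate of consistency can depend only on the model, the support, and a lower bound for the Gram matrix.

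\section{Discussion}\label{sec:discussion}
We have shown that the kinetic energy alone controls the coefficients of the DDR model when the dictionary is linearly independent on the data. In that case the constraint in \cite[Theorem 3.8]{YO} can be removed, training on a finite dataset is stable, and the model is consistent. When a feature vanishes on the data, the constrained minimizers can diverge as the constraint is relaxed. This suggests checking the rank of the dictionary matrix, and deleting unused features, before training.

Our characterization of existence is complete only for the linear dictionary. For the cubic dictionary, we do not know whether almost every dataset with $N<d_n$ has a minimizer at a given $\mu$. The exponent $\gamma$ in Theorem~\ref{thm:stable} is not explicit, and the instability in Theorem~\ref{thm:unstable} is proved only for large $\mu$. Finally, all of our results concern global minimizers, and it remains open when gradient-based training finds them.

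\end{document}
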